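# Privacy Analysis of k-Anonymity: A Trichotomy for Intersection-Closed Generalization Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu et al. (2023) make $k$-anonymity $(\epsilon,\delta)$-differentially private by subsampling, and report values of $\delta$ of at least $0.878$. This paper determines how small $\delta$ can be for any mechanism whose output is always truthful and $k$-anonymous, and whose expected utility is within $\eta$ of the best $(1+\eta)k$-anonymous release. The worst case is taken over finite domains, utility functions, and datasets of at most $M$ records. The results assume that $\epsilon\le1$ and that $k$ is at least a large constant times $(\ln M)/\epsilon$.

For every language of generalized records that is closed under intersection, the optimal $\delta$ is either exponentially small in $\epsilon k$, or $\Theta(1/k)$, or exactly $1-\eta$. The first case is characterized by a new parameter, the *crossing dimension*, or equivalently by two forbidden patterns. It includes languages that cannot be privately PAC learned. For the boxes that the Mondrian algorithm uses on $d$ numerical attributes, the optimal $\delta$ is $\Theta(d/k)$. The mechanisms are not computationally efficient, and the lower bounds use very large domains.

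## 1 Introduction

Among traditional disclosure avoidance methods, $k$-anonymity [Sweeney, 2002] has a property that noise addition lacks: everything it publishes is true. Each released row describes an actual respondent, at a coarser resolution. An agency that values this property would like to keep it while also offering differential privacy (DP) [Dwork et al., 2006].

Li et al. [2012] showed that subsampling achieves this when the generalization scheme is fixed in advance or is itself chosen privately. Zhu et al. [2023] let the scheme adapt to the data, by running the Mondrian algorithm [LeFevre et al., 2006] on a subsample. The values of $\delta$ in their experiments range from $0.878$ to $0.999$. Their analysis concerns one mechanism, and it leaves open whether such values are the real cost of adapting the generalization to the data. Conflicts between $k$-anonymity and formal privacy are known for high-dimensional and sparse data [Cohen and Nissim, 2020; Epasto et al., 2022], but these results do not say which kinds of generalization avoid the conflict.

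Learning theory suggests an answer. A class of sets is privately PAC learnable exactly when its Littlestone dimension is finite [Alon et al., 2019; Bun et al., 2020]. After a series of improvements [Ghazi et al., 2021; Lyu, 2025], a sample nearly linear in that dimension is known to suffice [Moran and Yan, 2026]. This is not the right condition for anonymization. A generalized record only has to contain its group, and no negative examples constrain it from the other side.

**Contributions.** This paper makes four contributions.

1. It introduces the crossing dimension. Every language of finite crossing dimension admits near-optimal truthful $k$-anonymization with exponentially small $\delta$, once $k$ is at least a large constant times $(\ln M)/\epsilon$.
2. Under the same condition on $k$, every language of finite VC dimension admits $\delta=O(1/k)$.
3. An intersection-closed language of infinite crossing dimension contains one of two explicit patterns at every size. Either pattern forces $\delta=\Omega(1/k)$ in the worst case, for every finite $\epsilon$.
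4. It finds the optimal worst-case $\delta$ for the two kinds of generalization used by Zhu et al., over unbounded domains. It is $\Theta(d/k)$ for intervals on $d$ attributes, and exactly $1-\eta$ for lists of categorical values.

*For intersection-closed languages, these three rates are the only possible ones, and the language alone decides which applies.*

## 2 Problem Setting

A *language* is a family $\mathcal H$ of subsets of a possibly infinite universe. Its members are the generalized records that may be published. It is *intersection-closed* if $h\cap h'\in\mathcal H$ whenever $h,h'\in\mathcal H$. On a finite domain, this ensures that a group of records with a common generalization has a unique tightest one.

An *instance* consists of a finite subset $X$ of the universe and a utility function $u:H\to[0,1]$, where $H=\{h\cap X:h\in\mathcal H\}$. A dataset is a tuple $D\in X^m$. Two datasets are *adjacent* if they differ in one record. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if
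$$\Pr(\mathcal M(D)\in R)\le e^\epsilon\Pr(\mathcal M(D')\in R)+\delta$$
for all adjacent $D,D'$ and all events $R$.

A *release* is a histogram $y\in\mathbb N^H$, which publishes $y_h$ copies of each set $h$.

- It is *truthful* for $D$ if its copies can be matched to distinct records of $D$, with each copy containing its record. Unmatched records are suppressed.
- It is *$k$-anonymous* if every nonzero $y_h$ is at least $k$.
- Its *utility* is $U(y)=\frac1m\sum_hu(h)y_h$.

Let $\mathrm{OPT}_K(D)$ be the largest utility of a truthful $K$-anonymous release. Throughout,
$$0<\eta\le1/10,\qquad K=\lceil(1+\eta)k\rceil\le2k.$$

**Definition 1.** An *accurate anonymizer* is a mechanism that, on every $D$, always outputs a truthful $k$-anonymous release and has expected utility at least $\mathrm{OPT}_K(D)-\eta$. Given $\mathcal H,\epsilon,k,\eta$ and $M$, let $\delta^*$ be the infimum of those $\delta$ for which every instance has an $(\epsilon,\delta)$-DP accurate anonymizer for every $m\le M$.

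Some slack between $k$ and $K$ is needed. A set containing exactly $k$ records cannot be published once one of them moves out of it, so it is published with probability at most $\delta$.

## 3 Generalization Languages

This section defines the parameter behind the classification. Proofs of the numbered results are in the appendix.

**Crossing dimension.** Two families of sets are *separated* if there are points $a,b$ such that every set of the first contains $a$ but not $b$, and every set of the second contains $b$ but not $a$.

**Definition 2.** A *$(q,0)$-tree* is a family consisting of one set. A *$(q,r+1)$-tree* is a union of $q$ pairwise separated $(q,r)$-trees. The *crossing dimension* $\mathrm{cd}(\mathcal H)$ is the supremum of those $r$ for which $\mathcal H$ contains a $(2,r)$-tree.

Dropping the point $b$ from this definition gives the Littlestone dimension, which is therefore at least $\mathrm{cd}(\mathcal H)$. A shattered set of $2r$ points gives a $(2,r)$-tree, so the VC dimension is at most $2\,\mathrm{cd}(\mathcal H)+1$.

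**Two patterns.** A *window pattern* of size $Q$ consists of points $a_p,b_p$ and sets $h_t\in\mathcal H$, for $p,t\in[Q]$, such that
$$a_p\in h_t\iff t\le p,\qquad b_p\in h_t\iff t\ge p.$$
A *path pattern* of depth $Q$ has a point for each non-root node of a complete binary tree of depth $Q$, and a set of $\mathcal H$ for each leaf. Among these points, the set of a leaf contains exactly those on its path to the root.

**Proposition 1.** *An intersection-closed language has infinite crossing dimension if and only if it contains window patterns of every size or path patterns of every depth.*

**Hierarchies.** In a generalization hierarchy, any two sets are nested or disjoint. A hierarchy of unbounded depth contains arbitrarily long chains, so its Littlestone dimension is infinite. Its crossing dimension is at most $1$.

More generally, add $d$ attributes that are each either published or suppressed. The sets containing a given point then form at most $2^d$ chains. Half of a $(2,r)$-tree is an antichain of $2^{r-1}$ sets with a common point, so the crossing dimension is at most $d+1$.

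Two hierarchies of unbounded depth behave differently. In each, take a chain of nonempty sets $g_1\subsetneq\dots\subsetneq g_Q$, and let $c_p$ be a point that first appears in $g_p$. Then
$$h_t=g_t\times g_{Q+1-t},\qquad a_p=(c_1,c_{Q+1-p}),\qquad b_p=(c_p,c_1)$$
form a window pattern.

## 4 Analysis Roadmap

The main result is the following classification.

**Theorem 1.** *Let $\mathcal H$ be intersection-closed. There are $c,C>0$, depending only on $\mathcal H$ and $\eta$, such that the following holds whenever $0<\epsilon\le1$, $M\ge K$ and $k\ge C(\ln M)/\epsilon$.*

1. *If the crossing dimension is finite, then $\delta^*\le e^{-c\epsilon k}$.*
2. *If the crossing dimension is infinite and the VC dimension is finite, then $c/k\le\delta^*\le C/k$.*
3. *If the VC dimension is infinite, then $\delta^*=1-\eta$.*

| Language (unbounded domains, empty set allowed) | Privately PAC learnable | $\delta^*$ |
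|---|---|---|
| Suppression on a fixed number of attributes | yes | $\le e^{-c\epsilon k}$ |
| The same, plus one hierarchy of unbounded depth | no | $\le e^{-c\epsilon k}$ |
| Two hierarchies of unbounded depth | no | $\Theta(1/k)$ |
| Intervals on $d$ attributes | no | $\Theta(d/k)$ |
| Arbitrary lists of categorical values | no | $1-\eta$ |

Case 1 follows from Theorem 4. Case 2 follows from Theorem 2, Proposition 1 and Theorem 5. Case 3 is Theorem 7. Closure under intersection is used only in Proposition 1.

The exponential rate in case 1 is best possible if some member of $\mathcal H$ contains a point $a$ and omits a point $b$. To see this, take $X=\{a,b\}$, give utility $1$ only to $\{a\}$, and compare $K$ copies of $a$ with $K$ copies of $b$. Group privacy gives $1-\eta\le Ke^{\epsilon K}\delta$.

## 5 Privacy and Error Analysis

In this section the language is arbitrary, $0<\epsilon\le1$, and $m\ge K$. For $m<K$ the empty release is accurate. Both mechanisms first choose a plan privately and then turn it into a truthful release.

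Let $J=\lfloor m/K\rfloor$ and $\lambda=2/\eta$. A *plan* $\omega$ has $J$ slots. Each slot is either empty or requests $z_j$ copies of a set $h_j\in H$, where $K\le z_j<2K$. The *shortfall* $\mathrm{sh}_D(\omega)$ is the number of requested copies left unmatched by a maximum matching to the records of $D$. It changes by at most $1$ between adjacent datasets. The *value* of the plan is
$$V_D(\omega)=\sum_ju(h_j)z_j-\lambda\,\mathrm{sh}_D(\omega).$$

**Lemma 1.** *There are $c,C>0$, depending only on $\eta$, with the following property. If $k\ge C(\ln m)/\epsilon$, then for every fixed plan $\omega$ there is an $(\epsilon/2,e^{-c\epsilon k})$-DP mechanism that is always truthful and $k$-anonymous, and has expected utility at least $V_D(\omega)/m-\eta/4$.*

By adaptive composition, it remains to choose a plan with privacy budget $\epsilon/2$ so that
$$\mathbb E\,V_D(\omega)\ge m\,(\mathrm{OPT}_K(D)-3\eta/4).\tag{1}$$

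### 5.1 Finite VC Dimension

The first mechanism also subsamples, but it uses the sample only to propose generalized records. Counts are then taken on the full dataset, so the sample can be very small.

1. Sample each record independently with probability $\beta=\Theta(v/k)$, where $v$ bounds the VC dimension.
2. For each way in which members of $H$ intersect the sample, keep one such member of largest utility.
3. Among the plans that use only the sets kept, choose $\omega$ with probability proportional to $\exp(\epsilon V_D(\omega)/(4\lambda))$.

The last step is the exponential mechanism of McSherry and Talwar [2007].

**Theorem 2.** *There is a constant $C$, depending only on $\eta$, with the following property. If $H$ has VC dimension at most $v\ge1$ and $k\ge Cv(\ln m)/\epsilon$, then there is an $(\epsilon,Cv/k)$-DP accurate anonymizer.*

### 5.2 Finite Crossing Dimension

The mechanism above does not protect the sampled records. To go below $1/k$, the second mechanism relies on sets that many disjoint parts of the dataset propose.

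A *list rule* $L$ assigns a list $L(S)\subseteq H$ to each $S\subseteq X$, and is fixed before the data are seen. Given a size bound $n$, a *witness* for $h$ is a nonempty set of at most $n$ record indices whose values form a set $S$ with $h\in L(S)$. The next theorem is the main technical result.

**Theorem 3.** *For every integer $\kappa\ge0$ and every $\gamma\in(0,1)$ there are $n,\Lambda,\rho>0$ with the following property. Every family $H$ on a finite domain with $\mathrm{cd}(H)\le\kappa$ has a list rule, with lists of size at most $\Lambda$, such that the following holds. Whenever a group $G$ of records lies in one member of $H$, some $h\in H$ contains at least $(1-\gamma)|G|$ of them and has at least $\rho|G|$ disjoint witnesses inside $G$.*

The conclusion is a form of the global stability of Bun et al. [2020]. Their argument and its refinements require finite Littlestone dimension. Here $H$ may contain arbitrarily long chains, and two samples from one group need not agree on its position along a chain.

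The proof uses the freedom to publish a larger set. Either the samples already determine a common set, or they can be enlarged so that fewer sets contain them while they all still lie in one member of $H$. The enlargement may use artificial points. It lowers a rank, and so it happens at most $\kappa$ times.

**The mechanism.** Apply Theorem 3, with $\gamma=\eta^2/8$, to each family $\{h:u(h)\ge a\}$, where $a\in[0,1]$ is a multiple of $\eta/4$. Let $L$ be the union of the resulting rules, and enlarge $\Lambda$ accordingly.

Each nonempty slot of a plan asks for $\lceil\rho K\rceil$ witnesses for its set. All witnesses, across all slots, must be disjoint. Let $\mathrm{miss}_D(\omega)$ be the least possible number of these requests left unfilled. Put
$$s_D(\omega)=V_D(\omega)-\frac6\rho\,\mathrm{miss}_D(\omega),\qquad \theta=\frac{\epsilon}{4(\lambda+6/\rho)}.$$
Let $\Omega(D)$ consist of the plans in which every set has at least one witness in $D$. The mechanism chooses $\omega\in\Omega(D)$ with probability proportional to $e^{\theta s_D(\omega)}$. Restricting the exponential mechanism to a short data-dependent list is an idea of Beimel et al. [2013]. Disjointness lets one score control all $J$ slots with constant sensitivity.

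**Theorem 4.** *There are $c,C>0$, depending only on $\kappa$ and $\eta$, with the following property. If $\mathrm{cd}(H)\le\kappa$ and $k\ge C(\ln m)/\epsilon$, then there is an $(\epsilon,e^{-c\epsilon k})$-DP accurate anonymizer.*

## 6 Lower Bound Analysis

The results of this section hold for every finite $\epsilon\ge0$. Their utility functions take the values $0$ and $1$, and never decrease when a set shrinks. They express a cap on how coarse a published record may be.

The first lemma concerns the interior point problem of Bun et al. [2015]. Its proof uses the Ramsey method of Alon et al. [2019], and is included because the linear dependence on $\delta$ is needed. An algorithm *succeeds* on an input $p_1<\dots<p_n$ if it outputs an integer in $[p_1,p_n]$.

**Lemma 2.** *For all $n$, $\epsilon$ and $\xi>0$, there are $Q$ and a distribution on increasing $n$-tuples in $[Q]$ on which every $(\epsilon,\delta)$-DP algorithm succeeds with probability at most $n\delta+\xi$. The distribution may depend on $\delta$.*

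**Theorem 5.** *Suppose that $\mathcal H$ contains window patterns of every size or path patterns of every depth. If $k\ge3$ and $M\ge K$, then $\delta^*\ge(1-\eta)/K$.*

This theorem uses datasets with $m=K$. The next two lower bounds hold separately for each dataset size $m$ that is a multiple of $K$.

**Theorem 6.** *Let $\mathcal H$ consist of the boxes in $\mathbb Z^d$. If $k\ge\max(40,2d)$ and $M\ge K$, then $\delta^*\ge(1-\eta)d/(2K)$.*

Boxes have VC dimension $2d$. Together with Theorem 2, this gives $\delta^*=\Theta(d/k)$ when $0<\epsilon\le1$ and $k\ge Cd(\ln M)/\epsilon$, with constants depending only on $\eta$.

**Theorem 7.** *If $\mathcal H$ has infinite VC dimension and $M\ge K$, then $\delta^*=1-\eta$.*

## 7 Conclusion

This paper classified intersection-closed languages by the worst-case $\delta$ of near-optimal truthful $k$-anonymization, for $k$ at least a large constant times $(\ln M)/\epsilon$. Values of $\delta$ close to $1$ are unavoidable exactly when the VC dimension is infinite. Exponentially small values are possible exactly when the crossing dimension is finite.

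The classification concerns guarantees that are uniform in the domain size. A fixed finite language always falls in case 1, with constants that depend on it. The constants in Theorem 3 grow extremely fast with $\kappa$, and the mechanisms are not efficient. For languages that are not intersection-closed, Theorems 2, 4, 5 and 7 still apply, but the exact condition for exponentially small $\delta$ remains open.

## References

- N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. *STOC*, 2019.
- P. Assouad. Densité et dimension. *Ann. Inst. Fourier*, 1983.
- A. Beimel, K. Nissim, U. Stemmer. Private learning and sanitization: pure vs. approximate differential privacy. *RANDOM*, 2013.
- M. Bodirsky, D. Piguet. Finite trees are Ramsey under topological embeddings. arXiv preprint, 2010.
- M. Bun, R. Livni, S. Moran. An equivalence between private classification and online prediction. *FOCS*, 2020.
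- M. Bun, K. Nissim, U. Stemmer, S. Vadhan. Differentially private release and learning of threshold functions. *FOCS*, 2015.
- A. Cohen, K. Nissim. Towards formalizing the GDPR's notion of singling out. *PNAS*, 2020.
- C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
- A. Epasto, H. Esfandiari, V. Mirrokni, A. Muñoz Medina. Smooth anonymity for sparse graphs. arXiv:2207.06358, 2022.
- S. Fioravanti, S. Hanneke, S. Moran, H. Schefler, I. Tsubari. Ramsey theorems for trees and a general "private learning implies online learning" theorem. *FOCS*, 2024.
- B. Ghazi, N. Golowich, R. Kumar, P. Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. *STOC*, 2021.
- K. LeFevre, D. DeWitt, R. Ramakrishnan. Mondrian multidimensional k-anonymity. *ICDE*, 2006.
- N. Li, W. Qardaji, D. Su. On sampling, anonymization, and differential privacy. *ASIACCS*, 2012.
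- Y. Li, P. Long, A. Srinivasan. Improved bounds on the sample complexity of learning. *JCSS*, 2001.
- X. Lyu. Private learning of Littlestone classes, revisited. arXiv:2510.00076, 2025.
- F. McSherry, K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.
- K. Milliken. A Ramsey theorem for trees. *J. Combin. Theory A*, 1979.
- S. Moran, C. Yan. Nearly linear private learning of Littlestone classes. arXiv:2610.23160, 2026.
- S. Moran, A. Yehudayoff. Sample compression schemes for VC classes. *J. ACM*, 2016.
- N. Sauer. On the density of families of sets. *J. Combin. Theory A*, 1972.
- L. Sweeney. k-anonymity: a model for protecting privacy. *Int. J. Uncertainty, Fuzziness and Knowledge-Based Systems*, 2002.
- V. Vapnik, A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 1971.
- K. Zhu, F. Fioretto, P. Van Hentenryck, S. Das, C. Task. Privacy and bias analysis of disclosure avoidance systems. arXiv:2301.12204, 2023.

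## A Missing Proofs

The proofs use Ramsey's theorem, the minimax theorem, and the following known facts.

**(F1)** If $\omega$ is drawn from a finite set $\Omega$ with probability proportional to $e^{\theta s(\omega)}$, then $\mathbb Es\ge\max s-\ln|\Omega|/\theta$. Indeed, $\theta\,\mathbb Es$ plus the entropy of $\omega$ equals $\ln\sum e^{\theta s}$.

**(F2)** A sample is a *$\gamma$-approximation* of a distribution $\mu$ if the frequency of each $h\in H$ in the sample is within $\gamma$ of $\mu(h)$. If $H$ has VC dimension at most $v\ge1$, then $O_{\gamma,\zeta}(v)$ independent draws form a $\gamma$-approximation with probability at least $1-\zeta$ [Vapnik and Chervonenkis, 1971; Li et al., 2001].

**(F3)** Such a family has at most $(m+1)^v$ distinct intersections with $m$ points [Sauer, 1972]. The dual family of sets $\{h:x\in h\}$, for $x\in X$, has VC dimension less than $2^{v+1}$ [Assouad, 1983].

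**(F4)** A triple of leaves in an ordered binary tree has one of two shapes, $((x,y),z)$ or $(x,(y,z))$. Fix $n$ and a number of colors, and color the triples of leaves of a sufficiently deep complete binary tree. Then some $2^n$ leaves, together with their lowest common ancestors, form a complete binary tree of depth $n$ in which the color of a triple depends only on its shape [Milliken, 1979; Bodirsky and Piguet, 2010].

The matched records of an optimal $K$-anonymous release can be split into at most $J$ disjoint groups $G_j$, with sizes in $[K,2K)$. Each $G_j$ lies in a set $h_j^*$, and $\sum_ju(h_j^*)|G_j|=m\,\mathrm{OPT}_K(D)$. These are called the *optimal groups*.

### Proof of Proposition 1

A path pattern of depth $Q$ is a $(2,Q)$-tree. In a window pattern, the points $a_p,b_{p+1}$ separate $\{h_t:t\le p\}$ from $\{h_t:t>p\}$, so bisection gives a $(2,\lfloor\log_2Q\rfloor)$-tree.

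For the converse, view a very deep $(2,r)$-tree as a binary tree with sets at its leaves. Each internal node $x$ has points $a_x,b_x$. Sets under its left child contain $a_x$ but not $b_x$, and sets under its right child contain $b_x$ but not $a_x$.

In a triple of leaves, let $x$ be the lowest common ancestor of the two closer leaves. Color the triple by which of $a_x,b_x$ the third leaf contains. Pass to the subtree of depth $n$ given by (F4). (Fioravanti et al. [2024] also use Ramsey theorems for trees in privacy lower bounds.)

Relative to an internal node $x$, the leaves fall into four zones: left of $x$, under its left child, under its right child, and right of $x$. Membership of $a_x$ and $b_x$ in these zones is given by
$$a_x:(\alpha,1,0,\alpha'),\qquad b_x:(\beta,0,1,\beta'),$$
for bits $\alpha,\alpha',\beta,\beta'$ that do not depend on $x$. There are three cases.

*Case 1: $\alpha'=1$ or $\beta=1$.* By symmetry assume $\alpha'=1$. Let $x_1,\dots,x_n$ be the internal nodes of the leftmost branch, and let $h_t$ be a leaf under the right child of $x_t$. Then $a_{x_s}\in h_t$ exactly when $s\ne t$. Intersections of these sets shatter $n-1$ points. Hence $\mathcal H$ contains every pattern with at most $n-1$ points.

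*Case 2: $\alpha=\alpha'=0$ or $\beta=\beta'=0$.* By symmetry assume the former. Then $a_x$ lies in exactly the leaves under the left child of $x$, and it serves as the point of that child. Start at the root and repeatedly pass to the left children of both children. Choosing one leaf under each final node gives a path pattern of depth $\lfloor n/2\rfloor$.

*Case 3: $\alpha=\beta'=1$ and $\alpha'=\beta=0$.* Number the leaves from left to right, and let $x_p$ be the lowest common ancestor of leaves $p$ and $p+1$. Leaf $t$ contains $a_{x_p}$ exactly when $t\le p$, and contains $b_{x_{p-1}}$ exactly when $t\ge p$. This gives a window pattern of size $2^n-2$.

One case occurs for infinitely many $n$, and large patterns contain smaller ones. ∎

### Proof of Lemma 1

Consider the integer vectors $w$ with $0\le w_j\le z_j$, where $z_j=0$ for empty slots. Write $|w|=\sum_j w_j$, and let $\mathrm{sh}_D(w)$ be the shortfall when slot $j$ requests $w_j$ copies of $h_j$. Put $\sigma=\lfloor\eta^2k/32\rfloor$. The mechanism has three steps.

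1. Draw $w$ with probability proportional to $e^{\epsilon s(w)/8}$, where $s(w)=|w|-2\,\mathrm{sh}_D(w)$.
2. Let $y_j=\max(w_j-\sigma,0)$. If $\mathrm{sh}_D(y)>0$, abort and output the empty release.
3. Otherwise publish $y_j$ copies of $h_j$ for each $j$ with $y_j\ge k$.

The output is always truthful and $k$-anonymous.

*Privacy.* Suppose that $w$ causes an abort. A maximum matching for $w$ then leaves more than $\sigma$ copies unmatched in some slot $j$. Lowering $w_j$ by $\sigma$ lowers the shortfall by $\sigma$, and so raises $s$ by $\sigma$. This map is at most $J$-to-one. The abort probability is therefore at most $p=Je^{-\epsilon\sigma/8}$ on every dataset.

Without the abort, the mechanism is $(\epsilon/2,0)$-DP, because $s$ has sensitivity $2$. With the abort, it is $(\epsilon/2,(1+e^{\epsilon/2})p)$-DP. For large $C$, we have $3p\le e^{-c\epsilon k}$.

*Utility.* The matched counts of a maximum matching for $\omega$ have score $|z|-\mathrm{sh}_D(\omega)$. There are at most $(2K)^J$ vectors, and $|w|\ge s(w)$. So (F1) gives
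$$\mathbb E(|z|-|y|)\le\mathrm{sh}_D(\omega)+J\big(\sigma+8\ln(2K)/\epsilon\big).$$

If a nonempty slot has $y_j<k$, then $z_j-y_j\ge z_j(1-k/K)\ge z_j/\lambda$. Hence every nonempty slot satisfies
$$u(h_j)\,y_j\,\mathbf 1\{y_j\ge k\}\ge u(h_j)z_j-\lambda(z_j-y_j).$$
Since $|z|\le2m$, aborting costs at most $2p$ in expected utility. Therefore
$$\mathbb EU\ge\frac{V_D(\omega)}m-\frac\eta{16}-\frac{16\ln(2m)}{\eta\epsilon k}-2p.$$
For large $C$, this is at least $V_D(\omega)/m-\eta/4$. ∎

### Proof of Theorem 2

If the changed record is not sampled, the sets kept are the same on both adjacent datasets. Step 3 is then $(\epsilon/2,0)$-DP, since $V_D$ has sensitivity $\lambda$. So the choice of plan is $(\epsilon/2,\beta)$-DP.

Let $\gamma=\eta^2/12$, and let $n=O_\eta(v)$ be the sample size in (F2) for $\zeta=\gamma$. Choose $\beta=O_\eta(v/k)$ so that any $K$ records include at least $n$ sampled ones with probability at least $1-\gamma$.

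For each optimal group, some kept set $h_j$ contains all sampled records of $G_j$ and satisfies $u(h_j)\ge u(h_j^*)$. A uniform subset of $G_j$ of size at least $n$ can be generated by drawing $n$ independent uniform indices and then adding further ones. By (F2), with probability at least $1-2\gamma$, the set $h_j$ misses at most $\gamma|G_j|$ records of $G_j$.

The plan $(h_j,|G_j|)_j$ thus has expected shortfall at most $3\gamma m$. Its expected value is at least $m(\mathrm{OPT}_K(D)-\eta/2)$. By (F1) and (F3), step 3 loses at most
$$\frac{4\lambda J}\epsilon\ln\big(1+K(m+1)^v\big)\le\frac{\eta m}4$$
for large $C$. This proves (1). Lemma 1 adds $e^{-c\epsilon k}$ to $\delta$, which is at most $1/m\le1/k$ for large $C$. ∎

### Proof of Theorem 3

For $S\subseteq X$, write $H_S=\{h\in H:S\subseteq h\}$. For $F\subseteq H$, let $\tau_r(F)$ be the supremum of those $q\ge1$ for which $F$ contains a $(q,r)$-tree, with $\tau_r(\emptyset)=0$. In particular, $\tau_0$ takes only the values $0$ and $\infty$.

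The function $\tau_r$ is monotone and subadditive. For subadditivity, color the sets of a $(p+q+1,r)$-tree red and blue. By induction on $r$, each of its $p+q+1$ parts contains a red $(p+1,r-1)$-tree or a blue $(q+1,r-1)$-tree. So the whole contains a red $(p+1,r)$-tree or a blue $(q+1,r)$-tree.

When $r$ is fixed, write $\tau(V)=\tau_r(H_V)$ for $V\subseteq X$. Adding points to $V$ cannot increase $\tau(V)$.

**Lemma 3 (packing).** *Let $q\ge2$, and suppose that $H_S$ contains no $(q,r+1)$-tree. Let $V_1,\dots,V_q\supseteq S$ have at most $N$ points each, with $\tau(V_i)\ge t\ge2qN^q$. Then $\tau(V_i\cup V_j)\ge t/(2q)$ for some $i\ne j$.*

*Proof.* Suppose not. By subadditivity, the family $F_i=H_{V_i}\setminus\bigcup_{j\ne i}H_{V_j}$ has $\tau_r(F_i)\ge t/2$.

Every set in $F_i$ omits a point of each $V_j$ with $j\ne i$. Choosing such points splits $F_i$ into at most $N^{q-1}$ classes. By subadditivity, one class $F_i'$ has $\tau_r(F_i')\ge q$.

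All sets in $F_i'$ contain $V_i$ and omit a common point of $V_j$, for each $j\neq i$. The families $F_i'$ are therefore pairwise separated. This gives a $(q,r+1)$-tree in $H_S$, a contradiction. ∎

Call $f\subseteq X$ *$\ell$-coverable* if every subset of $f$ with at most $\ell$ points lies in a member of $H$. Let $B_r=2^{2^r}$, and write $S_I=\bigcup_{i\in I}S_i$.

**Lemma 4 (collision).** *For all $r\ge0$, $q\ge2$ and $n,\ell\ge1$ there is a bound $\Lambda$ with the following property. For every family $H$ on a finite set $X$, one can assign to each $S\subseteq X$ a list $L(S)$ of at most $\Lambda$ sets, all $\ell$-coverable, so that the following holds.*

*Suppose that $S_1,\dots,S_{B_r}$ have at most $n$ points each and lie in a common member of $H$, and that no $H_{S_i}$ contains a $(q,r)$-tree. Then there are disjoint nonempty index sets $I,I'$ and a set $f\in L(S_I)\cap L(S_{I'})$ with $f\supseteq S_I$.*

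*Proof.* Use induction on $r$. For $r=0$ the hypothesis cannot hold, because $H_{S_1}$ is nonempty.

Assume the lemma for $r$, and consider $r+1$ with parameters $q,n,\ell$. Put $B=B_r$ and $n_1=nB+q$. Increasing $\ell$ only strengthens the claim, so assume $\ell\ge2n_1$. Define
$$N=n_1+\ell,\qquad t=(2q)^{B+1}(2^BN)^q,\qquad T=2qt.$$
With $\tau(V)=\tau_r(H_V)$, call $V$ *poor* if $\tau(V)<t$, *rich* if $\tau(V)\ge T$, and *intermediate* otherwise. Call $S$ *admissible* if $|S|\le n$ and $H_S$ contains no $(q,r+1)$-tree. Let $L'$ be the lists given by induction for the parameters $T,2^BN,\ell$.

*Sharp sets.* Call $f\subseteq X$ *sharp* if both of the following hold:

- every subset of $f$ with at most $\ell$ points is rich;
- there is $V\subseteq f$ with $|V|\le n_1$ such that $V\cup\{a\}$ is poor for every $a\notin f$.

Sharp sets are $\ell$-coverable. Moreover, fewer than $q$ of them contain a given admissible $S$.

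To see this, suppose that $f_1,\dots,f_q\supseteq S$ are distinct sharp sets, with associated subsets $V_1,\dots,V_q$. Add $S$ to each $V_i$. For each pair of these sharp sets, choose a point that lies in exactly one, say $f_i$, and add it to $V_i$. Each enlarged $V_i$ lies in $f_i$ and has at most $2n_1\le\ell$ points, so it is rich. The union of any two is poor. This contradicts Lemma 3.

*Extensions.* Let $S$ be admissible and $0\le j<B$. Call $V\supseteq S$ *$j$-eligible* if
$$|V|\le2^jN,\qquad t/(2q)^j\le\tau(V)<T.$$
Fix a maximal family $P_j(S)$ of $j$-eligible sets in which distinct members satisfy $\tau(V\cup V')<t/(2q)^{j+1}$. Lemma 3 gives $|P_j(S)|<q$. By maximality, every $j$-eligible $W\supseteq S$ has some $V\in P_j(S)$ with
$$\tau(W\cup V)\ge t/(2q)^{j+1}.\tag{2}$$

*The lists.* If $|S|>nB^2$, let $L(S)$ be empty. Otherwise let $S^+$ be the union of $S$ with all members of $P_j(S')$, over all $j<B$ and all admissible $S'\subseteq S$. The list $L(S)$ consists of

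- the members of $L'(W)$, for all $W\subseteq S^+$, and
- the sharp sets containing $S$, provided there are fewer than $q$ of them.

Its size is bounded in terms of $r,q,n,\ell$ alone.

*The collision.* The hypothesis gives $B_{r+1}=B^2$ admissible sets in a common member of $H$. Split them into $B$ blocks of $B$ sets each. There are three cases.

*Case 1: the union of some block has an intermediate superset $W_0$ with $|W_0|\le N$.* Write this block as $S_1,\dots,S_B$. For $j=0,\dots,B-1$, apply (2) to $W_j$ and $S_{j+1}$ to obtain $V_{j+1}\in P_j(S_{j+1})$, and set $W_{j+1}=W_j\cup V_{j+1}$. Inductively, $W_j$ contains the whole block and is $j$-eligible, so each step is valid.

Finally $\tau(W_B)>0$, so $V_1,\dots,V_B$ lie in a common member of $H$. Each $V_i$ has at most $2^BN$ points, and $H_{V_i}$ contains no $(T,r)$-tree. The induction hypothesis gives $f\in L'(V_I)\cap L'(V_{I'})$ with $f\supseteq V_I\supseteq S_I$. Since $V_I\subseteq(S_I)^+$ and $V_{I'}\subseteq(S_{I'})^+$, we get $f\in L(S_I)\cap L(S_{I'})$.

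*Case 2: all $B$ block unions are poor.* The induction hypothesis applies directly to these unions. Its conclusion transfers to $L$, because $L'(S)\subseteq L(S)$ whenever $|S|\le nB^2$.

*Case 3: neither case holds.* Then some block $S_1,\dots,S_B$ has a rich union $V$, and every superset of $V$ with at most $N$ points is poor or rich. Let
$$f=\{a:V\cup\{a\}\text{ is rich}\}\supseteq V.$$
If $V\cup A$ is rich for every $A\subseteq f$ with $|A|\le\ell$, then $f$ is sharp.

Otherwise take a minimal $A$ for which this fails, and a point $a\in A$. Then $V\cup A$ is poor, while $V\cup(A\setminus\{a\})$ and $V\cup\{a\}$ are rich. Set aside $V\cup(A\setminus\{a\})$, replace $V$ by $V\cup\{a\}$, and repeat with the new $V$.

During the first $q$ rounds, all sets considered have at most $N$ points. The sets put aside are rich. Any two of them have a poor union, because the later one contains the point $a$ of the earlier round. By Lemma 3, fewer than $q$ sets are put aside.

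The process thus ends with $|V|\le n_1$ and a sharp set $f$ containing the whole block. This $f$ lies in $L(S_1)\cap L(S_2)$. ∎

**Completing the proof of Theorem 3.** The VC dimension of $H$ is at most $2\kappa+1$. Put $B=B_{\kappa+1}$. By (F2), choose $n_0$ so that $n_0$ draws form a $\gamma/3$-approximation with probability at least $1-1/(2B)$. Apply Lemma 4 with $r=\kappa+1$, $q=2$ and $n=\ell=n_0$. Its condition on trees holds automatically.

*Replacing coverable sets by members of $H$.* This step follows Moran and Yehudayoff [2016]. Let $f$ be nonempty and $n_0$-coverable. Every distribution on $f$ has a $\gamma/3$-approximation of size $n_0$, and this sample lies in some $h\in H$. That $h$ has mass at least $1-\gamma/3$.

By the minimax theorem, some distribution on $H$ covers each point of $f$ with probability at least $1-\gamma/3$. Apply (F2) to the dual family, using (F3). This gives a multiset $R(f)$ of $O_{\kappa,\gamma}(1)$ members of $H$ such that each point of $f$ lies in at least a $1-2\gamma/3$ fraction of them.

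In every list, replace each nonempty $f$ by $R(f)$ and discard the empty set. Call the new rule $L$, and let $\Lambda$ bound its list sizes.

*Finding a frequently listed set.* Let $\mu$ be the distribution of a uniform record of $G$. Call $h$ *good* if $\mu(h)\ge1-\gamma$. Draw $B$ independent samples $S_1,\dots,S_B$ of $n_0$ records each, with replacement. With probability at least $1/2$, all are $\gamma/3$-approximations.

In that event, take $I,I',f$ from Lemma 4 and any $i\in I$. Since $S_i\subseteq f$, some $h\in R(f)$ has frequency at least $1-2\gamma/3$ in $S_i$. This $h$ is good and lies in $L(S_I)\cap L(S_{I'})$.

There are at most $3^B$ pairs $(I,I')$, and $S_I,S_{I'}$ are independent for each fixed pair. So some fixed pair satisfies
$$\sum_{h\text{ good}}\Pr(h\in L(S_I))\,\Pr(h\in L(S_{I'}))\ge\frac1{2\cdot3^B}.$$
The second factors sum to at most $\Lambda$. Hence some good $h$ has
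$$\Pr(h\in L(S_I))\ge\rho_0:=\frac1{2\cdot3^B\Lambda}.$$

*Disjoint witnesses.* Let $n=n_0B$. Take a maximal family of disjoint witnesses for $h$ inside $G$, and let $g$ be their number. Every witness inside $G$ meets their union, which has at most $ng$ indices.

The indices drawn for $S_I$ form a witness with probability at least $\rho_0$. They meet this union with probability at most $n^2g/|G|$. So $g\ge\rho|G|$ with $\rho=\rho_0/n^2$. ∎

### Proof of Theorem 4

At most $\Lambda m^n$ sets have a witness in $D$. Changing one record destroys at most one witness in any disjoint family. Hence $\mathrm{miss}_D$ has sensitivity $1$, and $\theta s_D$ has sensitivity at most $\epsilon/4$. Take $C$ large enough that $\rho K\ge2$.

*Privacy.* Let $D,D'$ be adjacent, and let $\omega\in\Omega(D)\setminus\Omega(D')$. Some set $h_j$ of $\omega$ has no witness in $D'$. All its witnesses in $D$ then use the changed record, so slot $j$ can receive at most one of them.

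Emptying slot $j$ lowers $\sum u(h_j)z_j$ by less than $2K$ and does not increase the shortfall. It lowers $\mathrm{miss}_D$ by at least $\rho K-1\ge\rho K/2$. So it raises $s_D$ by at least $K$, and the new plan is still in $\Omega(D)$.

This map is at most $JK\Lambda m^n$-to-one. Writing $P,P'$ for the laws of the plan on $D,D'$, we obtain
$$P\big(\Omega(D)\setminus\Omega(D')\big)\le\delta_0:=\Lambda m^{n+1}e^{-\theta K}.$$
The same bound holds with $D$ and $D'$ exchanged. For large $C$, we have $\delta_0\le e^{-\theta K/2}$.

Let $Z,Z'$ be the two normalizing constants. Summing over the common plans gives $(1-\delta_0)Z'\le e^{\epsilon/4}Z$. Hence $(1-\delta_0)P(\omega)\le e^{\epsilon/2}P'(\omega)$ for every common plan $\omega$. It follows that
$$P(R)\le e^{\epsilon/2}P'(R)+2\delta_0$$
for every event $R$.

*Utility.* Apply Theorem 3 to each optimal group $G_j$, at the highest utility level $a\le u(h_j^*)$. This gives a set $h_j$ with $u(h_j)\ge u(h_j^*)-\eta/4$. It misses at most $\gamma|G_j|$ records of $G_j$ and has $\lceil\rho K\rceil$ disjoint witnesses inside $G_j$.

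The plan $(h_j,|G_j|)_j$ lies in $\Omega(D)$ and has $\mathrm{miss}_D=0$. Since $\lambda\gamma=\eta/4$, its score is at least $m(\mathrm{OPT}_K(D)-\eta/2)$. By (F1),
$$\mathbb EV_D\ge\mathbb Es_D\ge m\,(\mathrm{OPT}_K(D)-\eta/2)-\frac J\theta\ln(1+K\Lambda m^n).$$
For large $C$, the last term is at most $\eta m/4$. This proves (1), and Lemma 1 completes the proof. ∎

### Proof of Lemma 2

Let $A$ be an $(\epsilon,\delta)$-DP algorithm, and treat outputs outside $[Q]$ as $+\infty$. Put $\xi'=\xi/(n(1+e^\epsilon))$.

Color each $(n+1)$-subset $P$ of $[Q]$ by the sequence of integers
$$\big\lfloor\Pr(A(P\setminus\{z\})\le z)/\xi'\big\rfloor,$$
where $z$ runs through $P$ in increasing order. The number of colors does not depend on $A$ or $Q$. For large $Q$, Ramsey's theorem gives a monochromatic set $y_1<\dots<y_{4n}$.

Suppose that an input and two points $z<z'$ come from this set, and that $[z,z']$ contains no input point. Then $z$ and $z'$ have the same rank relative to the input, so $\Pr(z<A\le z')\le\xi'$.

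Take the input $p_i=y_{4i-2}$. Moving $p_i$ to $y_{4i}$ gives an adjacent increasing input with no point in $[y_{4i-3},y_{4i-1}]$. On the original input, the interval $(y_{4i-3},y_{4i-1}]$ therefore has probability at most $e^\epsilon\xi'+\delta$. Each remaining interval $(y_{4i-1},y_{4i+1}]$ has probability at most $\xi'$. These intervals cover $[p_1,p_n]$, so $A$ succeeds with probability at most $n\delta+\xi$.

The $(\epsilon,\delta)$-DP algorithms form a polytope, and success probabilities are linear on it. The minimax theorem gives one input distribution that is hard for all of them. ∎

### Proof of Theorem 5

Fix $\delta$ and $\xi>0$. Let $m=K$, and draw $p_1<\dots<p_K$ from the distribution of Lemma 2. Let $X$ consist of the points of the pattern. Give utility $1$ to the sets of $H$ that lie inside a set of the pattern, and utility $0$ to all others.

Every dataset below has $\mathrm{OPT}_K=1$. An $(\epsilon,\delta)$-DP accurate anonymizer therefore publishes a set of utility $1$ with probability at least $1-\eta$. When it does, choose by a fixed rule one such set and a set of the pattern that contains it.

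*Windows.* Use a pattern of size $Q$. Let record $i$ be $b_{p_i}$ for $i\le\lfloor K/2\rfloor$, and $a_{p_i}$ otherwise. All records lie in $h_t$ for $t=p_{\lfloor K/2\rfloor}$.

The chosen set $h_t$ contains at least $k>\lceil K/2\rceil$ records, and so it contains one of each type. This forces $p_1\le t\le p_K$. Outputting $t$ is an $(\epsilon,\delta)$-DP algorithm, so $1-\eta\le K\delta+\xi$.

*Paths.* Choose an integer $s$ with $2^{-s}\le\xi$, and use a pattern of depth $s(Q+1)$. Draw a uniform branch, and let record $i$ be its node at depth $sp_i$.

Let $Z$ be the depth of the last node shared by this branch and the chosen path, and output $\lfloor Z/s\rfloor$. For each fixed branch, this is an $(\epsilon,\delta)$-DP algorithm with input $(p_i)$.

By truthfulness, the output is at least $p_1$. The branch below depth $sp_K$ is independent of the dataset, so the output exceeds $p_K$ with probability at most $2^{-s}$. Hence $1-\eta\le K\delta+2\xi$.

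In both cases, let $\xi\to0$. ∎

### Proof of Theorem 6

Let $m=JK$ and $n=\lfloor K/d\rfloor$, and take $Q$ and the distribution from Lemma 2. On $X=[4QJ]^d$, give utility $1$ to the boxes whose sides all have length at most $Q$, and utility $0$ to the others.

Build a group of $K$ records as follows. For each attribute $i$, draw an independent tuple $p_1<\dots<p_n$ and reserve a separate bundle of $n$ records. In attribute $i$, the $l$-th record of this bundle has value $p_l+Q$ if $l\le\lfloor n/2\rfloor$, and value $p_l$ otherwise. All other entries in the group equal $Q$.

In attribute $i$, the whole group lies in $[t,t+Q]$ for $t=p_{\lfloor n/2\rfloor}$. So the group lies in a box of utility $1$. Take $J$ independent groups, and translate group $j$ by $4Q(j-1)$ in every attribute. Then $\mathrm{OPT}_K=1$, and a box of utility $1$ meets at most one of the translated cubes $[1,2Q]^d$.

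Let $E_j$ be the event that a box of utility $1$ meeting cube $j$ is published. On $E_j$, choose one by a fixed rule. Let $t_{ij}$ be its lower endpoint in attribute $i$, with the translation removed.

This box misses at most $K-k\le K/8$ records of group $j$. Each half of a bundle has at least $\lfloor K/(2d)\rfloor\ge K/(4d)$ records. For at least $d/2$ attributes $i$, the box therefore contains a record from each half of bundle $i$. For each such attribute, $t_{ij}$ lies in the range $[p_1,p_n]$ of the corresponding tuple.

With all other tuples fixed, $t_{ij}$ is an $(\epsilon,\delta)$-DP function of its own tuple. Summing Lemma 2 over $i$ gives $\frac d2\Pr(E_j)\le d(n\delta+\xi)$. Thus
$$1-\eta\le\mathbb EU\le\frac1J\sum_j\Pr(E_j)\le\frac{2K\delta}d+2\xi.$$
Let $\xi\to0$. ∎

### Proof of Theorem 7

Publish an optimal $K$-anonymous release with probability $1-\eta$, and the empty release otherwise. This mechanism is accurate and $(0,1-\eta)$-DP.

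The lower bound is a standard resampling argument, used for instance by Epasto et al. [2022]. Let $X$ be a shattered set of $Q$ points. Give utility $1$ to the sets with at most $K$ points, and utility $0$ to the others. If $K$ divides $m$, every dataset has $\mathrm{OPT}_K=1$.

Draw the records independently and uniformly from $X$. Let $Y$ be the union of the published sets of utility $1$. At most $m/k$ distinct sets are published, so $|Y|\le mK/k\le2m$.

If record $i$ is resampled before the mechanism runs, its original value lies in $Y$ with probability at most $2m/Q$. By privacy, without resampling it lies in $Y$ with probability at most $2me^\epsilon/Q+\delta$. The utility is at most the fraction of records in $Y$, so
$$1-\eta\le 2me^\epsilon/Q+\delta.$$
Let $Q\to\infty$. ∎
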